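# Communication-optimal federated estimation of small KL divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Drift in federated data is best detected while it is still small. A recent protocol, FedPriKL, estimates KL divergence by sampling from a reference distribution held by the server, and relies on this reference to avoid known impossibility results. In this work, we determine how much communication the reference saves. Suppose that all divergences above $\beta$ must be estimated to constant relative error, and that each client uploads $u$ bits and downloads $v$ bits, both small compared with the domain size. In one round, $u$ and $v$ must each be about $1/\beta$, so sampling is optimal. With two or more rounds, the condition is $u\cdot\max(u,v)\gtrsim 1/\beta$. If the reference is itself spread across the clients, the condition becomes $u\cdot\min(u,v)\gtrsim 1/\beta$. Each condition is necessary and sufficient up to polylogarithmic factors, and we also obtain the tight dependence on the relative error. The protocols for a public reference admit differentially private versions. As a by-product, we obtain a near-optimal two-pass streaming algorithm that uses $\tilde O(1/\sqrt\beta)$ space.

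## I. Introduction

A service that deploys a model to personal devices needs to know when the data on those devices has moved away from the training data. A common measure is the Kullback-Leibler (KL) divergence $D=D_{\mathrm{KL}}(\Pi\|P)$ between a reference distribution $\Pi$ and the empirical distribution $P$ of the clients' records. The domain is typically too large for a client to upload a histogram over it, or to download one.

Guha, Indyk and McGregor [2] showed that no small sketch approximates this divergence to relative error when both distributions are unknown. Biswas, Cormode, Maple and Scott [1] propose a public reference as the way around this obstacle. In their protocol, FedPriKL, the server samples points from $\Pi$ and collects their counts by secure aggregation. Their guarantee bounds the variance, and so controls additive error, whereas the impossibility result concerns relative error. The difference matters for small drifts, since resolving a divergence of size $\beta$ takes about $1/\beta$ sampled points.

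In this paper, we ask *how much communication a public reference actually saves*. We require error at most $\alpha(D+\beta)$, and count a client's uplink $u$ and downlink $v$ separately. Table I gives the answer in terms of $U=\alpha^2u$ and $V=\alpha^2v$.

| Reference | One round | Two or more rounds |
|---|---|---|
| Held by the server | $\min(U,V)\gtrsim 1/\beta$ | $U\cdot\max(U,V)\gtrsim 1/\beta$ |
| Spread across clients | impossible | $U\cdot\min(U,V)\gtrsim 1/\beta$ |

*Table I: Feasible budgets, for $u$ and $v$ between $\alpha^{-2}$ and a small constant times the domain size. Each condition is necessary up to a constant factor, for small $\alpha$ and polynomially many records. Each is sufficient once the budgets are multiplied by a polylogarithmic factor.*

Thus the reference is essential in one round. With a second round, the best total communication is $\tilde\Theta(\alpha^{-2}\beta^{-1/2})$ whether or not the server knows the reference. Knowing it lets the server nearly eliminate the downlink, or exchange uplink for downlink.

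We make the following contributions.

- We give a two-round estimator whose dependence on $1/\beta$ is quadratically better than that of sampling. It attains every point of both tradeoffs (Theorem IV.4).
- We make this estimator differentially private in the trust model of [1], including its data-dependent second broadcast (Theorem IV.6).
- We prove that the sampling scheme of FedPriKL is optimal among one-round protocols in both directions at once (Theorem V.1). We also prove that no number of rounds improves on our two, up to polylogarithmic factors (Theorem V.3).

## II. Related Work

The closest work is FedPriKL [1], which poses the federated problem and gives no lower bounds. Guha, McGregor and Venkatasubramanian [3] estimate bounded $f$-divergences from about $1/D$ samples and probes, and relate such testers to streaming algorithms. Besides its impossibility results, [2] gives additive streaming approximations for bounded divergences. In all of these upper bounds, the cost is at least linear in $1/\beta$. We know of no earlier domain-independent bound below $1/\beta$ for distributed counts, and no earlier uplink-downlink tradeoff for this problem.

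Other work changes the model or the distance. Abdullah et al. [4] obtain relative error when each probability is presented whole, which does not cover counts split among clients. Cormode and Ting [5] give federated sketches for total variation distance. Hillebrand et al. [6] estimate KL divergence without bias from full noisy histograms. General results on sketching frequency sums [7], [8] apply one known function to every coordinate. Here the function depends on $\Pi(x)$, which the clients do not know.

Our estimator uses several standard tools: CountSketch [9], subsampling by levels [10], and threshold and precision sampling [11], [12]. Finding heavy items in one pass and counting them exactly in a second appears in [7]. The nonnegative summand $r-1-\ln r$ is the one used in [1], and was popularized by Schulman [13]. Our last noise addition follows the method of [14], [15] for making approximation algorithms private. The new step is to split the domain by reference weight, and charge one part to the uplink and the other to the downlink.

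Our multi-round lower bound starts from Pătraşcu's hard distribution for lopsided set disjointness [16]. We combine it with the cut-and-paste argument [17] and the information complexity of Gap-Hamming [18]. Composing disjointness with a gap problem is an idea used by Woodruff and Zhang [19].

| Symbol | Meaning |
|---|---|
| $d$, $N$ | Domain size; number of records after smoothing |
| $p_x$, $q_x$, $z_x$ | $NP(x)$; $N\Pi(x)$; $p_x-q_x$ |
| $g_x$, $G$ | Contribution of $x$; total $G=ND$ |
| $\alpha$, $\beta$ | Relative error; drift threshold |
| $u$, $v$ | Uplink and downlink bits per client |
| $L$ | $4\ln N$ |
| $\pi_{\max}$ | $\max_x\Pi(x)$ |

*Table II: Main notation.*

## III. Preliminaries and Background

The notation $\tilde O$ hides factors polylogarithmic in $N/(\alpha\beta)$. Mutual information is measured in bits.

### A. Probability Distributions & Divergences

Records come from a domain $\mathcal X$ of size $d\ge2$. Following [1], we use add-one smoothing to keep the divergence finite. Thus $p_x$ is one plus the number of records equal to $x$, the total $N=\sum_xp_x$ is public, and $P=p/N$. The reference $\Pi$ has full support, and $q=N\Pi$. Put $\phi(r)=r-1-\ln r$ and $g_x=q_x\phi(p_x/q_x)\ge0$. Then

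$$G:=\sum_xg_x=\sum_xq_x\ln(q_x/p_x)=N\,D_{\mathrm{KL}}(\Pi\|P).$$

**Definition III.1.** For $\alpha,\beta\in(0,1]$, a protocol is *$(\alpha,\beta)$-accurate* if, on every input, its output satisfies $|\hat D-D|\le\alpha(D+\beta)$ with probability at least $2/3$.

### B. Privacy standards

**Definition III.2.** Two datasets are *adjacent* if they differ by the substitution of one record. A mechanism $\mathcal M$ satisfies *$(\varepsilon,\delta)$-differential privacy (DP)* if $\Pr[\mathcal M(p)\in O]\le e^\varepsilon\Pr[\mathcal M(p')\in O]+\delta$ for all adjacent $p,p'$ and all events $O$.

Adding independent Laplace noise of scale $\Delta/\varepsilon$ to each entry of a vector with $\ell_1$-sensitivity $\Delta$ gives $(\varepsilon,0)$-DP [20].

### C. Federated Computation

**Definition III.3.** The records are divided arbitrarily among at least two clients. All parties know $\mathcal X$ and $N$, and share random coins that are independent of the input. In round $r$, the server broadcasts $v_r$ bits. Each client replies with an element of an abelian group of order at most $2^{u_r}$, and the server learns the sum by secure aggregation (`SecAgg`). The integers $u_r,v_r$ are fixed in advance. The *uplink* is $u=\sum_ru_r$ and the *downlink* is $v=\sum_rv_r$.

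The reference is *server-held* if $\Pi$ is an input of the server. It is not secret, but whatever the clients learn about it counts towards $v$. The reference is *federated* if $q$ is the smoothed histogram of a second dataset of the same size, also divided among the clients.

*Threat model.* For the privacy result we adopt the model of [1]. Parties are honest-but-curious, and only a trusted aggregator sees the sums. The coins, broadcasts and output must jointly satisfy DP. Our lower bounds assume no privacy, and hold even if the server sees each reply.

### D. Sketching and Gap-Hamming

A row of a CountSketch [9] hashes each coordinate of a vector $y$, with a random sign, into one of a number of counters called the *width*. The row estimates $y_x$ by the signed counter of $x$. The sketch is linear in $y$, and reports the median over independent rows.

**Fact III.4.** Suppose $\sum_x\min(y_x^2,1)\le\mathcal E$ and $0<\eta\le1$. Take width at least $8\mathcal E/\eta^2$ and $O(\log d)$ rows. With probability at least $31/32$, every $y_x$ is estimated within $\eta$ by more than half of the rows.

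*Proof.* At most $\mathcal E$ coordinates exceed 1 in absolute value, so $x$ collides with one of them with probability at most $1/8$. The others contribute an error with second moment at most $\eta^2/8$. Each row therefore succeeds with probability at least $3/4$. Apply the Chernoff and union bounds. ∎

In Gap-Hamming, Alice and Bob hold $a,b\in\{0,1\}^m$. They must decide whether the Hamming distance is at most $m/2-\sqrt m$ or at least $m/2+\sqrt m$.

**Fact III.5** (Braverman, Garg, Pankratov and Weinstein [18]). There are constants $\epsilon_0,c_0>0$ such that the following holds for all large $m$. Suppose a protocol with public and private coins solves Gap-Hamming with error at most $\epsilon_0$. Let $M$ be its transcript, including the public coins and the answer. Then $I(a,b;M)\ge c_0m$ when $a,b$ are independent and uniform.

## IV. Two-round estimator of KL divergence

*The estimator in a nutshell.* We would like to sample each $x$ with probability proportional to $g_x$, since about $\alpha^{-2}$ such points suffice. The first round locates these points with a sketch of $z=p-q$, and the second round collects their exact counts.

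The difficulty is that a sketch finds large changes, and a large change at a popular element contributes little divergence. After subsampling and rescaling, we seek a unit change at an element of unit weight. The total divergence is about 1 and the total reference weight is about $1/\beta$. A unit change at weight $q$ contributes about $1/q$. Hence elements of weight at most $w$ carry only about $w$ unit changes, while only about $1/(\beta w)$ elements have larger weight. These two quantities are the two communication costs.

The following facts make this precise. We omit the subscript $x$.

**Fact IV.1.** We have
$$\frac{z^2}{2\max(p,q)}\le g\le\frac{Lz^2}{\max(p,q)}\qquad\text{and}\qquad q\ln^2(p/q)\le Lg.$$

*Proof.* Write $g=\int_q^p\frac{s-q}{s}\,ds$. The lower bound follows from $s\le\max(p,q)$. If $p\ge q$, the integrand is at most $z/p$, so $g\le z^2/p$. If $q/2\le p<q$, then $g\le z^2/(2p)\le z^2/q$. If $p<q/2$, then $p/q\ge1/N$ gives $g\le q\ln N\le Lz^2/q$.

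For the last claim, $\phi(e^s)\ge s^2/2$ for $s\ge0$. Also $e^{-s}\ge(2-s)/(2+s)$ gives $\phi(e^{-s})\ge s^2/(2+s)\ge s^2/L$ for $0\le s\le\ln N$. ∎

**Fact IV.2.** Let $\tau>0$ and $\sigma=\sqrt{\tau\max(q,\tau)}$. Then (i) $\min(z^2/\sigma^2,1)\le4g/\tau$, and (ii) $g\ge\tau$ implies $|z|\ge\sigma/L$.

*Proof.* Let $Q=\max(q,\tau)$, so that $\max(p,q)\le Q+|z|$. If $|z|\le Q$, Fact IV.1 gives $g\ge z^2/(4Q)$. Otherwise it gives $g\ge|z|/4\ge\tau/4$. This proves (i). For (ii), $\max(p,q)$ is at least both $|z|$ and $q$. Hence $|z|\ge\tau/L$ and $z^2\ge\tau q/L$. ∎

Longer proofs appear in the appendix.

### A. Baseline: sampling from the reference

Our baseline is FedPriKL with one batch, no noise, and its recommended parameter $\lambda=0$. The server broadcasts $S$ independent points drawn from $\Pi$, aggregates their counts, and averages $\ln(q_x/p_x)$.

**Theorem IV.3.** With $S=\lceil L/(\alpha^2\beta)\rceil$, the baseline is $(\alpha,\beta)$-accurate in one round, with $u=O(S\log N)$ and $v=O(S\log d)$.

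*Proof.* The estimate is unbiased. By Fact IV.1, its variance is at most $LD/S\le\alpha^2\beta D\le\alpha^2(D+\beta)^2/4$. Apply Chebyshev's inequality. ∎

### B. Sketching before sampling

The main protocol has a parameter $w\in[1,\beta^{-1/2}]$ and three modes. Each mode fixes a sketch size $\mathcal E$ and a slack factor $\kappa$. Put

$$\gamma=\alpha/8,\qquad \ell=\lceil\log_2(16d)\rceil,\qquad A=512\ell/\gamma^2,\qquad \eta=1/(16L).$$

- **Mode (a):** server-held reference, with $\mathcal E=4wA$ and $\kappa=1$.
- **Mode (b):** server-held reference and $w=\beta^{-1/2}$, with $\mathcal E=5A/(\beta w)$ and $\kappa=1$.
- **Mode (c):** federated reference, with $\mathcal E=5A/(\beta w)$ and $\kappa=3w$.

**Algorithm 1: one trial, given a guess $\Gamma\ge\beta N$ for $G$.**

1. *Shared coins.* Set $\theta=\gamma^2\Gamma/16$ and draw independent uniform $\xi_x\in(0,1]$. For $j\in[\ell]$, level $j$ is $\mathcal X_j=\{x:2^{-j}<\xi_x\le2^{1-j}\}$. Steps 2–5 run on all levels in parallel, with $\tau=2^{-j}\theta$ and $\sigma_x=\sqrt{\tau\max(q_x,\tau)}$. Call $x\in\mathcal X_j$ *popular* if $q_x>w\tau$.
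2. *Round 1, server side.* In mode (a), broadcast each popular $x$ with its weight $\omega_x$, the power of two in $(\tau/(2\sigma_x),\,\tau/\sigma_x]$. All other weights, and all weights in modes (b) and (c), equal 1.
3. *Round 1, client side.* Use `SecAgg` to form a CountSketch of $(\omega_xp_x)_{x\in\mathcal X_j}$ of width $\lceil8\mathcal E/\eta^2\rceil$. The same sketch of $(\omega_xq_x)_{x\in\mathcal X_j}$ is computed by the server, or by `SecAgg` in mode (c). The server supplies the smoothing counts.
4. *Server side.* From the difference of the sketches, estimate $\omega_xz_x$, and divide by $\omega_x$ to get $\hat z_x$. In modes (a) and (b), set $s_x=\sigma_x$. In mode (c), read an estimate $\hat q_x$ from the second sketch and set $s_x=\sqrt{\tau\max(\hat q_x-w\tau,\tau)}$. Call $x\in\mathcal X_j$ a *candidate* if $|\hat z_x|\ge s_x/(2L)$.
5. *Round 2.* Broadcast the candidates. Obtain their exact counts by `SecAgg`, and hence their values $g_x$.
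6. Return the sum of $\max(g_x,\theta)$ over all candidates with $g_x\ge\xi_x\theta$.

The trial stops and returns 0 if a level would broadcast more than $A/(\beta w)$ popular elements or more than $64\kappa L^2A$ candidates.

The full protocol runs the guesses $\Gamma_i=2^i\beta N$ in parallel, for $0\le i\le i^*=\lceil\log_2(2L/\beta)\rceil$. Let $\hat G_i$ be the median of $O(\log(i^*/\delta'))$ independent trials for $\Gamma_i$, where $\delta'$ is the allowed failure probability. The output is $\hat G_i/N$ for the largest $i$ with $\hat G_i\ge\Gamma_i/4$, or for $i=0$ if there is none.

**Utility and complexity analysis.**

**Theorem IV.4.** With $\delta'=1/3$, the protocol is $(\alpha,\beta)$-accurate in two rounds, with the following costs.

| Mode | Uplink | Downlink |
|---|---|---|
| (a) | $\tilde O(w/\alpha^2)$ | $\tilde O(1/(\alpha^2\beta w))$ |
| (b) | $\tilde O(1/(\alpha^2\sqrt\beta))$ | $\tilde O(1/\alpha^2)$ |
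| (c) | $\tilde O(1/(\alpha^2\beta w))$ | $\tilde O(w/\alpha^2)$ |

This gives sufficiency in the last column of Table I. For a server-held reference, use mode (b) if $U\ge\beta^{-1/2}$, and otherwise mode (a) with $w=U$. For a federated reference, use mode (c) with $w=\min(V,\beta^{-1/2})$.

**Corollary IV.5.** If the clients already store $\Pi$, two rounds with $u,v=\tilde O(\alpha^{-2})$ suffice. If $q$ is also integral, this cost achieves $|\hat D-D|\le2\alpha D$.

*Proof.* Use mode (a) with $w=1$, and let the clients compute the weights themselves. For integral $q$, take $\beta=N^{-2}$. If $p\ne q$, Fact IV.1 gives $D\ge\beta$. If $p=q$, the output is 0. ∎

**Privacy analysis.** The second broadcast depends on the data, so it needs protection along with the output. The aggregator perturbs the sketches before choosing candidates, and perturbs $\ln(\hat D+\beta)$ at the end.

**Theorem IV.6.** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is a factor $\Lambda$, polylogarithmic in $N/(\alpha\beta\varepsilon\delta)$, such that the following holds whenever
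$$\beta\ge\frac{200\,\pi_{\max}}{\alpha\varepsilon}+\frac{\Lambda d}{\alpha^2\varepsilon^3N}.$$
Modes (a) and (b) have $(\alpha,\beta)$-accurate versions that satisfy $(\varepsilon,\delta)$-DP, with costs larger by a factor of at most $\Lambda/\varepsilon^2$.

*Remark 1.* The scale $d/N$ is natural here. When all expected counts are large, records drawn independently from $\Pi$ itself have empirical divergence about $d/(2N)$.

## V. Analysis of the optimal communication

We now show that the conditions in Table I are necessary. Throughout, $c>0$ is a sufficiently small absolute constant, $\alpha\le c$, and $N\ge d^4$.

**Theorem V.1.** Consider one-round $(\alpha,\beta)$-accurate protocols with $\alpha^{-2}\le u\le cd$. For a federated reference, none exists. For a server-held reference, every such protocol has
$$u\ge\frac{c\ln N}{\alpha^2\beta}\qquad\text{and}\qquad v\ge\frac{c\ln N}{\alpha^2\beta}\,\log_2\frac du .$$

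The baseline's uplink is therefore optimal up to the length of a counter. Among protocols with $u\le d^{0.99}$, its downlink is optimal up to a constant factor.

For several rounds, we use a counting version of lopsided set disjointness. For each $j\in[K]$, Alice holds $X_j=(t_j,a_j)\in[n]\times\{0,1\}$ and Bob holds $y_j\in\{0,1\}^n$. Let $F$ be the number of $j$ with $a_j\ne y_j(t_j)$.

**Lemma V.2.** There are constants $c_1\in(0,1]$, $m_0$ and $n_0$ such that the following holds for $m\ge m_0$, $K\ge3m$ and $n\ge n_0$. Suppose that, whenever $F\le2m$, a designated player estimates $F$ within $\sqrt m/2$ with probability at least $2/3$. Then Alice sends at least $c_1K$ bits or Bob sends at least $c_1Kn$ bits.

**Theorem V.3.** Let $\alpha^{-2}\le u,v\le cd$. Every $(\alpha,\beta)$-accurate protocol, with any number of rounds, satisfies
$$u\max(u,v)\ge\frac{c}{\alpha^4\beta}\quad\text{for a server-held reference,}$$
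$$u\min(u,v)\ge\frac{c}{\alpha^4\beta}\quad\text{for a federated reference.}$$

Letting $\beta\to0$ shows when a public reference overcomes the impossibility result of [2]. If only the server holds $\Pi$, pure relative error still requires $\max(u,v)=\Omega(d)$. If every client stores $\Pi$, one round still requires $u=\Omega(d)$, because Theorem V.1 allows unlimited downlink. With both a stored reference and a second round, the cost is polylogarithmic by Corollary IV.5.

**Corollary V.4.** Suppose the records defining $P$ and $\Pi$ arrive in an arbitrarily ordered stream. Two passes and $\tilde O(\alpha^{-2}\beta^{-1/2})$ bits of space suffice for $(\alpha,\beta)$-accuracy. If $\beta$ is below a small constant and $d\ge\alpha^{-2}\beta^{-1/2}$, any constant number of passes requires $\Omega(\alpha^{-2}\beta^{-1/2})$ bits.

*Remark 2.* Theorems IV.4 and V.3 and Corollary V.4 also hold for squared Hellinger distance, Jensen-Shannon divergence and triangular discrimination. Their summands are $\Theta(z^2/\max(p,q))$ (see [21]), which is all that the upper bound uses. The lower bound uses only $\phi(2)>0$ and $\phi(1\pm s)=O(s^2)$, once its parameter $W$ is enlarged by a constant factor.

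*Remark 3.* The lower bounds do not depend on large reference probabilities. Replacing each element by $r$ copies preserves $D$ and gives $\pi_{\max}\le1/r$. Since $N$ may also be arbitrarily large, the bounds apply in the regime of Theorem IV.6, with $d/r$ in place of $d$.

## VI. Concluding Remarks

We have determined, up to polylogarithmic factors, the uplink and downlink needed to estimate a small KL divergence from federated data. Sampling from the reference is the best one-round method. A second round reduces the total cost from about $1/\beta$ to about $1/\sqrt\beta$, and further rounds do not help. These results are asymptotic: we have not optimized constants or logarithms, and we report no experiments. Open directions include the optimal dependence on $\varepsilon$, and the tradeoff when $N$ is close to $d$.

## References

[1] S. Biswas, G. Cormode, C. Maple, and M. Scott, "Federated and differentially private estimation of KL divergence," arXiv:2411.16478.

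[2] S. Guha, P. Indyk, and A. McGregor, "Sketching information divergences," in *COLT*, 2007.

[3] S. Guha, A. McGregor, and S. Venkatasubramanian, "Streaming and sublinear approximation of entropy and information distances," in *SODA*, 2006.

[4] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian, "Sketching, embedding and dimensionality reduction in information theoretic spaces," in *AISTATS*, 2016.

[5] G. Cormode and D. Ting, "Federated data distribution shift estimation," *PVLDB*, vol. 18, no. 8, 2025.

[6] Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer, "Privacy by postprocessing the discrete Laplace mechanism," arXiv:2605.06502.

[7] V. Braverman, S. Chestnut, D. Woodruff, and L. Yang, "Streaming space complexity of nearly all functions of one variable on frequency vectors," in *PODS*, 2016.

[8] S. Pettie and D. Wang, "A unified construction of streaming sketches via the Lévy-Khintchine representation theorem," arXiv:2410.17426.

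[9] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP*, 2002.

[10] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," in *STOC*, 2005.

[11] N. Duffield, C. Lund, and M. Thorup, "Learn more, sample less: Control of volume and variance in network measurement," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *FOCS*, 2011.

[13] J. Schulman, "Approximating KL divergence," blog post, 2020.

[14] J. Tětek, "Additive noise mechanisms for making randomized approximation algorithms differentially private," in *RANDOM*, 2024.

[15] J. Blocki, E. Grigorescu, T. Mukherjee, and S. Zhou, "How to make your approximation algorithm private," in *RANDOM*, 2023.

[16] M. Pătraşcu, "Unifying the landscape of cell-probe lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

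[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, vol. 68, 2004.

[18] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "Information lower bounds via self-reducibility," *Theory Comput. Syst.*, vol. 59, no. 2, 2016.

[19] D. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *STOC*, 2012.

[20] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[21] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

## ADDITIONAL PROOFS

### A. Proof of Theorem IV.4

*One trial.* Suppose $\Gamma\ge G$. We show that the trial has error at most $\gamma\Gamma$ with probability at least $3/4$. For later use, we allow each counter of the sketch of $(\omega_xp_x)$ to be perturbed arbitrarily by up to $\eta\tau$.

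Define the ideal estimate $G'=\sum_x\max(g_x,\theta)\,\mathbf 1[g_x\ge\xi_x\theta]$. It has mean $G$ and variance at most $\theta G\le\gamma^2\Gamma^2/16$. Each of the following events fails with probability at most $1/16$.

1. $|G'-G|\le\gamma\Gamma$, by Chebyshev's inequality.
2. Every $x$ lies in some level, since $d2^{-\ell}\le1/16$.
3. Every level has $\sum_{x\in\mathcal X_j}(g_x+\beta q_x)\le A\tau$. This follows from Markov's inequality and a union bound, since the mean is $2^{-j}(G+\beta N)\le32\tau/\gamma^2=A\tau/(16\ell)$.

Assume all three, and fix a level. By event 3, it has at most $A/(\beta w)$ popular elements. Put $y_x=\omega_xz_x/\tau$.

If $x$ is not popular, then $\sigma_x^2\le w\tau^2$, so Fact IV.2(i) gives $\min(y_x^2,1)\le4wg_x/\tau$. In mode (a), this also holds for popular $x$, because $|y_x|\le|z_x|/\sigma_x$. In modes (b) and (c), each popular element contributes at most 1, and $4wA\le4A/(\beta w)$. In every mode, therefore,
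$$\sum_{x\in\mathcal X_j}\min(y_x^2,1)\le\mathcal E.$$
In mode (c), the vector $q_x/(w\tau)$ satisfies the same bound, since its entries sum to at most $A/(\beta w)$.

Apply Fact III.4 to both vectors, with its union bound taken over all $d$ elements across the levels. Except with probability $1/16$, every $y_x$ is estimated within $2\eta$, including the perturbation, and in mode (c) we have $|\hat q_x-q_x|\le w\tau$. It follows that, in every mode,
$$s_x^2\le\sigma_x^2\le\kappa s_x^2\qquad\text{and}\qquad|\hat z_x-z_x|\le\frac{2\eta\tau}{\omega_x}\le\frac{s_x}{4L}.$$
In modes (a) and (b), this uses $\tau/\omega_x\le2\sigma_x$. In mode (c), it uses $s_x\ge\tau$ and $\sigma_x^2\le s_x^2+2w\tau^2$.

If $g_x\ge\xi_x\theta$, then $g_x\ge\tau$. Fact IV.2(ii) gives $|z_x|\ge s_x/L$, so $x$ is a candidate. Conversely, every candidate has $|z_x|\ge s_x/(4L)$, so Fact IV.2(i) gives $g_x\ge\tau/(64\kappa L^2)$. By event 3, the level has at most $64\kappa L^2A$ candidates. Thus the trial does not stop early, and returns exactly $G'$.

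*Choosing the guess.* With probability at least $1-\delta'$, we have $|\hat G_i-G|\le\gamma\Gamma_i$ for all $i$ with $\Gamma_i\ge G$. The largest guess qualifies, since $G\le2LN$ by Fact IV.1. If $\Gamma_i\ge G$ and $\hat G_i<\Gamma_i/4$, then $G<\Gamma_i/2$. By downward induction, the selected index has $\Gamma_i\ge G$.

If this index is positive, then $G\ge\Gamma_i/4-\gamma\Gamma_i\ge\Gamma_i/8$, so the error is at most $\alpha G$. If it is 0, the error is at most $\alpha\beta N$.

*Cost.* There are $\tilde O(1)$ guesses, trials, levels and rows. Since $\tau\ge\gamma^2\beta N/(512d)$, every weight is a power of two between $1/\mathrm{poly}(d/(\alpha\beta))$ and 1. Each counter is therefore represented exactly in $O(\log(N/(\alpha\beta)))$ bits. The uplink is $\tilde O(\mathcal E+\kappa A)$. The downlink is $\tilde O(\kappa A)$, plus $\tilde O(A/(\beta w))$ in mode (a). The stated bounds follow from $A=\tilde O(\alpha^{-2})$ and $1\le w\le1/(\beta w)$. ∎

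### B. Proof of Theorem IV.6

The aggregator takes the server's role, with accuracy $\alpha'=\alpha\varepsilon/200$ and $\delta'=\delta/8$. Let $R$ be the total number of trials times the number of rows per sketch. An element belongs to at most one level per trial, and all weights are at most 1. Hence the first-round counters have $\ell_1$-sensitivity at most $2R$. The aggregator adds Laplace noise of scale $4R/\varepsilon$ to each counter.

Let $Y$ consist of the coins and both broadcasts. It is a function of the coins, $\Pi$ and the noisy counters, so it satisfies $(\varepsilon/2,0)$-DP.

With probability at least $1-\delta/8$, every noise value is at most a polylogarithmic factor times $1/\varepsilon$. On the other hand, $\eta\tau=\Omega(\alpha^2\varepsilon^2\beta N/(Ld))$. For a suitable $\Lambda$, the assumption on $\beta$ makes every noise value at most $\eta\tau$. By the previous proof, with probability at least $1-\delta/4$,
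$$|\ln(\hat D+\beta)-\ln(D+\beta)|\le-\ln(1-\alpha')\le2\alpha'.\tag{1}$$

The aggregator releases $(\hat D+\beta)e^\zeta-\beta$, where $\zeta$ is Laplace with scale $10\alpha'/\varepsilon=\alpha/20$. We have $|\zeta|\le\alpha/4$ except with probability $e^{-5}$. The total logarithmic error is then at most $\alpha/2$, which gives $(\alpha,\beta)$-accuracy.

For privacy, let $p,p'$ be adjacent, with divergences $D,D'$. The substitution changes two terms of $\sum_x\Pi(x)\ln p_x$ in opposite directions, each by at most $\pi_{\max}\ln2$. Hence $|\ln(D+\beta)-\ln(D'+\beta)|\le\pi_{\max}/\beta\le\alpha'$.

The value $\hat D\ge0$ is determined by the dataset and $Y$. Call $Y$ *bad* if (1) fails for $p$ or for $p'$. Since $Y$ satisfies $(\varepsilon/2,0)$-DP, under input $p$ it is bad with probability at most $(1+e^{\varepsilon/2})\delta/4\le\delta$. For any other $Y$, the two values of $\ln(\hat D+\beta)$ differ by at most $5\alpha'$. The conditional output densities then differ by a factor of at most $e^{\varepsilon/2}$. Together with the privacy of $Y$, this gives $(\varepsilon,\delta)$-DP. ∎

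### C. Proof of Theorem V.1

Run a constant number of copies in parallel and take the median, so that the failure probability is at most $\epsilon_0$. This changes $u$ and $v$ by constant factors, which we absorb into $c$. Set
$$m=\lfloor(112\alpha)^{-2}\rfloor,\quad k=\min\left\{\left\lfloor\frac{\ln N}\beta\right\rfloor,\left\lfloor\frac d{4m}\right\rfloor\right\},\quad n=\left\lfloor\frac d{4mk}\right\rfloor,\quad W=\left\lfloor\frac N{8mk}\right\rfloor,$$
and $h=\lfloor\sqrt W\rfloor$. The assumptions give $k\ge1$, $d/8\le mkn\le d/4$, and $W\ge\sqrt N\ge d^2$. In particular, $hkn\le W$.

*The instance.* A *cell* is a triple $x\in[m]\times[k]\times[n]$. The domain contains elements $(x,0)$ and $(x,1)$ for each cell, and an element $*$. Draw $t_{ij}\in[n]$, $J_i\in[k]$, and bits $a_i$ and $y_x$, all independently and uniformly. The $mk$ cells $(i,j,t_{ij})$ are *marked*. Among them, the $m$ cells $x_i=(i,J_i,t_{iJ_i})$ are *chosen*. The records are as follows.

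- The reference has $W$ copies of both elements of every marked cell, and $hmkn$ copies of $*$.
- Client 1 has $h$ copies of $(x,y_x)$ for every cell $x$.
- Client 2 has $W$ copies of both elements of every marked cell, except for the $m$ elements $(x_i,a_i)$. It also has $mW$ copies of $*$.

Both datasets have $2mkW+hmkn\le3N/8$ records. Equally many copies of a spare element, given to the reference and to client 2, bring both smoothed totals to $N$. A federated reference is held by client 2.

Let $F=\#\{i:y_{x_i}\ne a_i\}$ and $H=(W+1)\ln(W+1)$. Consider the sum $G=\sum q\ln(q/p)$. Only the elements $(x_i,a_i)$ have $p<q$, so $G\le mH$. The terms outside the chosen cells have a total that is independent of the random choices. Within a chosen cell, a mismatch contributes more than a match by
$$(W+1)\ln\frac{(h+1)(W+1)}{W+h+1}\ \ge\ (W+1)\ln\frac{h+1}2\ \ge\ \frac H3 .$$
Thus $G$ is a known affine function of $F$ with slope at least $H/3$. Also $H\ge N\ln N/(16mk)$, so $\beta N\le16mH$. An accurate output determines $F$ within $51\alpha m\le\sqrt m/2$.

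*Information in the reply.* Let $\rho$ denote all the coins, $B$ the broadcast, and $Z$ the reply of client 1. We obtain a Gap-Hamming protocol with public coins $(t,J,\rho)$. Alice holds $(y_{x_i})_i$, draws the rest of $y$ privately, and sends $Z$. Bob holds $a$, completes the simulation, and announces one bit. By Fact III.5,
$$I\big((y_{x_i})_i;Z\mid t,J,\rho\big)\ge c_0m-1.$$

Order the cells. For fixed $(B,\rho)$, the reply $Z$ is a function of $y$, and we put $\iota_x=I(y_x;Z\mid y_{<x})\in[0,1]$. Then $\sum_x\iota_x\le u$. Since the bits of $y$ are independent, every fixed set $\mathcal S$ of cells has $I(y_{\mathcal S};Z)\le\sum_{x\in\mathcal S}\iota_x$. Let $x^*$ be a uniformly random chosen cell, and let $c_2=c_0/4$. We obtain $\mathbb E\,\iota_{x^*}\ge2c_2$.

*Uplink.* Given $(t,\rho)$, the broadcast is fixed and $x^*$ is uniform among the $mk$ marked cells. Hence $u\ge2c_2mk$. If $k=\lfloor d/(4m)\rfloor$, then $mk\ge d/8$, contradicting $u\le cd$. So $k=\lfloor\ln N/\beta\rfloor$, which gives the uplink bound.

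*Downlink.* The set $\mathcal F=\{x:\iota_x\ge c_2\}$ is determined by $(B,\rho)$ and has size at most $u/c_2$. It contains $x^*$ with probability at least $c_2$. Marginally, $x^*$ is uniform over all cells, so an independent copy lies in $\mathcal F$ with probability at most $8u/(c_2d)$. Data processing for this event gives
$$I(x^*;B,\rho)\ge c_2\log_2\frac{c_2d}{8u}-1\ge\frac{c_2}2\log_2\frac du .$$
On the other hand, the $t_{ij}$ are independent, so
$$I(x^*;B,\rho)=\frac1{mk}\sum_{i,j}I(t_{ij};B,\rho)\le\frac v{mk}.$$
This gives the downlink bound. For a federated reference, $(B,\rho)$ is independent of $t$. The mutual information is then zero, a contradiction. ∎

### D. Proof of Lemma V.2

By repetition, assume that the failure probability is at most $\epsilon_0$. Let Alice and Bob then send $b_A$ and $b_B$ bits, and let $M$ be the transcript with the public coins.

*Input distribution.* Generate the slots $j\in[K]$ independently. A slot has type 3 with probability $m/K$. Otherwise it has type 1 or type 2, equally likely, so each of these has probability at least $1/3$. The values $t_j$ and $y_j$ are independent and uniform. For types 1 and 2, set $a_j=y_j(t_j)$; we call this the *matched law*. For type 3, let $a_j$ be a fresh uniform bit.

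Let $R_j$ record the type, together with $y_j$ for type 1, $X_j$ for type 2, or $t_j$ for type 3. Given $R=(R_j)_j$, the $2K$ inputs $X_j,y_j$ are mutually independent. Let $E_j=(a_j,y_j(t_j))$ for type 3, and let $E_j$ be constant otherwise.

*Step 1: the transcript reveals type-3 slots.* With probability at least $1/2$, the number $m'$ of type-3 slots lies in $[m/2,2m]$. Fix such a value of $R$. Then $E$ is a uniform pair of $m'$-bit strings at Hamming distance $F\le2m$. Given their own strings, the players can sample the rest of their inputs privately. Since $\sqrt m/2<\sqrt{m'}$, one further bit announces the answer to Gap-Hamming. By Fact III.5,
$$I(E;M\mid R)\ge\tfrac12(c_0m/2-1)\ge c_0m/8.\tag{2}$$

*Step 2: reduction to one slot.* Let $J\in[K]$ be uniform, let $(t,a,y)$ be the input of slot $J$, and put $Z=(J,R_{-J},E_{<J},M)$. The law of $Z$ given $(t,a,y)$ does not depend on the type of slot $J$. Given $(J,R_{-J},E_{<J})$, the two players' other inputs are independent. The rectangle property of protocols therefore gives nonnegative functions $f_\zeta,h_\zeta$ with
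$$\Pr[Z=\zeta\mid t,a,y]=f_\zeta(t,a)\,h_\zeta(y).\tag{3}$$

Write $I_3$ and $I_=$ for mutual information when $(t,a,y)$ has the type-3 law and the matched law, respectively. By the chain rule,
$$I(E;M\mid R)=\sum_jI(E_j;M\mid R,E_{<j})=m\,I_3(a,y(t);Z\mid t).$$
So (2) gives
$$I_3(a,y(t);Z\mid t)\ge c_0/8.\tag{4}$$

Let $X$ and $Y$ be the players' whole inputs. Given $R$, the variable $X_j$ is independent of $(X_{<j},Y)$, and this pair determines $E_{<j}$. Hence
$$\sum_jI(X_j;M\mid R,E_{<j})\le\sum_jI(X_j;M\mid R,X_{<j},Y)=I(X;M\mid R,Y)\le b_A.$$
Symmetrically, $\sum_jI(y_j;M\mid R,E_{<j})\le b_B$. Keep only type 1 in the first sum and only type 2 in the second. This yields
$$I_=(t;Z\mid y)\le3b_A/K,\qquad I_=(y;Z\mid t,a)\le3b_B/K.\tag{5}$$

*Step 3: a matched bit stays hidden.* Let $Q^t_{ab}$ be the law of $Z$ when Alice holds $(t,a)$ and $y$ is uniform subject to $y(t)=b$. Let $\Delta_t$ be the total variation distance between $Q^t_{00}$ and $Q^t_{11}$, and let $\Delta=\mathbb E_t\Delta_t$. Under the matched law, some predictor $\psi(Z,t)$ equals $y(t)$ with probability $(1+\Delta)/2$.

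Let $t'$ be an independent uniform index. By Pinsker's inequality, the laws of $(t,y,Z)$ and $(t',y,Z)$ are within total variation distance $\sqrt{I_=(t;Z\mid y)/2}$. Since the bits of $y$ are independent, $I_=(y(t');Z\mid t')\le I_=(y;Z)/n$. A second use of Pinsker's inequality gives
$$\Pr[\psi(Z,t')=y(t')]\le\tfrac12+\sqrt{I_=(y;Z)/(2n)}.$$
Finally, $I_=(y;t,a)=1$, so $I_=(y;Z)\le1+I_=(y;Z\mid t,a)$. With (5), we obtain
$$\Delta\le\sqrt{\frac{6b_A}K}+\sqrt{\frac2n+\frac{6b_B}{Kn}}.\tag{6}$$

*Step 4: from matched bits to all four pairs.* Fix $t$ and omit the superscript. By (3), $Q_{01}Q_{10}=Q_{00}Q_{11}$ pointwise. The measure $\nu=\min(Q_{00},Q_{11})$ has mass $1-\Delta_t$, and $\sqrt{Q_{01}Q_{10}}\ge\nu$. By the Cauchy-Schwarz inequality,
$$\|Q_{01}-Q_{10}\|_1\le2\big\|\sqrt{Q_{01}}-\sqrt{Q_{10}}\big\|_2\le2\sqrt{2\Delta_t}.$$
Since $\max(Q_{01},Q_{10})\ge\nu$, the pointwise minimum of all four laws is at least $\nu-|Q_{01}-Q_{10}|$. Its mass is therefore at least $1-4\sqrt{\Delta_t}$.

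With at least this probability, $Z$ can be generated without looking at the two bits $(a,y(t))$. Hence $I_3(a,y(t);Z\mid t)\le8\,\mathbb E_t\sqrt{\Delta_t}\le8\sqrt\Delta$. By (4), $\Delta\ge(c_0/64)^2$. For $n_0$ large enough, (6) now forces $b_A=\Omega(K)$ or $b_B=\Omega(Kn)$. ∎

### E. Proof of Theorem V.3

Let $m=\lfloor(112\alpha)^{-2}\rfloor$. We first embed the problem of Lemma V.2, for any $K\ge3m$ and $n\ge n_0$ satisfying
$$2Kn+2\le d\qquad\text{and}\qquad4K^2n\le m^2/\beta.\tag{7}$$

*The instance.* Use the elements $(j,t,b)\in[K]\times[n]\times\{0,1\}$ and $*$, and put $W=\lceil K/m\rceil\ge3$. Let $\bar q_{(j,t,b)}$ equal $W$ if $b=y_j(t)$, and 1 otherwise. Let $\bar q_*=KW$. Obtain $\bar p$ from $\bar q$ by adding 1 at each $(j,t_j,a_j)$ and subtracting $K$ at $*$. Both vectors have total
$$N_0=Kn(W+1)+KW\le4K^2n/m\le\min(d^2,\,m/\beta).$$

Multiply both vectors by $\mu=\lfloor N/(2N_0)\rfloor\ge N/(4N_0)$. Give the unused elements positive counts, the same in both vectors, so that the totals equal $N$. This defines $p$ and $q$. Client 1 holds $\mu$ copies of each $(j,t_j,a_j)$, which depend only on Alice's input. Client 2 holds the remaining records. These and the reference depend only on Bob's input.

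We have $D=\mu\bar G/N$, where
$$\bar G=F\phi(2)+(K-F)\,W\phi(1+1/W)+KW\phi(1-1/W).$$
For $0\le s\le1/2$, we have $\phi(1+s)\le s^2/2$ and $\phi(1-s)\le s^2$. So $\bar G$ is a known affine function of $F$, with slope at least $1-\ln2-1/6>1/8$. When $F\le2m$, we also have $\bar G\le2m\phi(2)+3K/(2W)\le3m$. An accurate output then determines $F$ within
$$8\alpha(3m+4\beta N_0)\le56\alpha m\le\sqrt m/2.$$

*Choice of parameters.* Suppose that, on every such instance, Alice and Bob can simulate the protocol by sending $b_A\ge\alpha^{-2}$ and $b_B$ bits, respectively. Put $b=\max(b_A,b_B)$, and choose
$$K=\lfloor b_A/c_1\rfloor+1,\qquad n=\max\{n_0,\ \lfloor b_B/(c_1K)\rfloor+1\}.$$
Then $K\ge3m$, $b_A<c_1K$ and $b_B<c_1Kn$. By Lemma V.2, condition (7) must fail. Since $K=O(b_A)$ and $Kn=O(b)$, we conclude that
$$b=\Omega(d)\qquad\text{or}\qquad b_A\,b=\Omega\big(1/(\alpha^4\beta)\big).\tag{8}$$

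*Simulations.* For a server-held reference, Alice plays client 1 and Bob plays everyone else. Thus $(b_A,b_B)=(u,v)$.

For a federated reference, give the reference records to client 2, so that the server has no input. If Alice plays the server and client 1, then $(b_A,b_B)=(v,u)$. Alternatively, both players run the server on public coins and exchange the sums of their clients' replies, giving $(b_A,b_B)=(u,u)$. So we may take $(b_A,b_B)=(\min(u,v),u)$.

In each case, $u,v\le cd$ excludes the first alternative in (8). The second alternative is the claimed bound. ∎

### F. Proof of Corollary V.4

Run mode (c) with $w=\beta^{-1/2}$, using one pass per round. The analysis uses only pairwise independence of the $\xi_x$ within a trial, and of the hashes and signs within a row. We may also draw $\xi_x$ uniformly from the multiples of $2^{-\ell}$ in $(0,1]$. This preserves the level probabilities and the variance bound. It changes the mean of $G'$ by at most $d2^{-\ell}\theta\le\gamma\Gamma$, which is absorbed by halving $\gamma$. Hence $\tilde O(1)$ stored random bits suffice.

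For the lower bound, use the instance of Theorem V.3, with Alice's records first in the stream. An algorithm with $R$ passes and $s$ bits of space gives a simulation with $b_A=b_B=\max(Rs,\alpha^{-2})$. By (8) and the assumption on $d$, this quantity is $\Omega(\alpha^{-2}\beta^{-1/2})$. For small $\beta$ it exceeds $\alpha^{-2}$, so $Rs=\Omega(\alpha^{-2}\beta^{-1/2})$. ∎
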